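# The Run Length Of Sequential Anomaly Detection: A Proof By Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fisch, Bardwell and Eckley showed that the average run length of their sequential anomaly detector, SCAPA, satisfies $\log(ARL)\sim\lambda/2$ as the penalty $\lambda$ grows. Their proof rests on a maximal inequality imported from another paper. We give a self-contained proof in which that inequality is replaced by one application of Markov's inequality to a weighted count of segments. No martingale, grid of scales or approximating family of segments is needed. The bounds are explicit and hold for every maximum segment length. The two accompanying results on detection delay are also proved. Since the count makes no use of independence, it covers autoregressive noise as well.

**Keywords:** Average run length, SCAPA, scan statistic, maximal inequality.

## 1 Introduction

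A sequential detector is commonly judged by its average run length (ARL) to a false alarm and its average detection delay (ADD); see Lorden (1971). Fisch et al. (2020) studied both for SCAPA, their online version of the collective and point anomaly detector of Fisch et al. (2018). Their main theoretical result, their Proposition 1, is that $\log(ARL)\sim\lambda/2$ for changes in mean under Gaussian noise. Two further propositions describe how the ADD depends on the maximum segment length $m$.

The difficulty lies in bounding the ARL from below, uniformly in $m$. The first $n$ observations contain about $n^2/2$ segments, so a union bound gives only $\lambda/4$ in place of $\lambda/2$. Fisch et al. (2020) overcome this by quoting Lemma 6 of Fisch et al. (2019), which bounds the probability of a false alarm by time $n$ by

$$
\tilde A\,\frac{(n+1)\log(n+1)}{\log(1+\epsilon)}\,\exp\left(-\frac{\lambda}{2(1+\epsilon)}\right). \tag{1.1}
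$$

They sum the resulting survival probabilities up to a horizon depending on $\epsilon$, and take limits first in $\lambda$ and then in $\epsilon$.

The underlying scan statistic has a long history. Its first-order size appears in Yao (1988) and Shao (1995). For $m=\infty$, Siegmund and Venkatraman (1995) showed by a much finer analysis that the ARL is asymptotic to a constant multiple of $\lambda^{-1/2}e^{\lambda/2}$; see also Kabluchko (2007). When only the exponent is required, the shorter routes are peeling (Darling and Robbins, 1967), mixtures of martingales (Robbins, 1970), and approximation by a sparse family of segments (Arias-Castro et al., 2005). Yu et al. (2020) give non-asymptotic guarantees for a related detector, without the sharp constant.

What this paper adds is a more elementary proof of the known rate. Section 2 expresses SCAPA's first alarm as a threshold crossing. Section 3 introduces the counting bound and compares it with earlier arguments, and Section 4 states the consequences for the ARL and ADD. The proofs, which rely on none of the results cited above, are collected in Section 5.

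## 2 Background

We work in the setting of Section 4 of Fisch et al. (2020). The typical mean and variance are known, so after standardising we may take them to be $0$ and $1$. A *segment* is a non-empty finite set $I$ of consecutive positive integers, and we write

$$
S_I=\sum_{t\in I}x_t,\qquad Z_I=\frac{|S_I|}{\sqrt{|I|}}.
$$

At time $n$, SCAPA selects a set $O$ of point anomalies and segments $I_1,\dots,I_K$ of collective anomalies, all disjoint and contained in $\{1,\dots,n\}$. The segment lengths must lie between $l$ and $m$, where $l$ is fixed and $1\le l\le m\le\infty$. The selection minimises the residual sum of squares plus a penalty $\beta_O$ for each point anomaly and $\beta_C$ for each collective anomaly. Fitting a separate mean on $I$ lowers the sum of squares by $Z_I^2$, so the penalised cost is

$$
\sum_{t=1}^n x_t^2-\sum_{t\in O}\left(Z_{\{t\}}^2-\beta_O\right)-\sum_{j=1}^K\left(Z_{I_j}^2-\beta_C\right).
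$$

The fit without anomalies is therefore optimal exactly when no bracketed term can be made positive.

As in the proofs of Fisch et al. (2020), we take $\beta_O=\beta_C=\lambda$ and stop at the first anomaly of either type. Other penalties are treated after Proposition 1. Call $I$ *admissible* if $|I|=1$ or $l\le|I|\le m$. The first alarm then occurs at

$$
T_m=\min\left\{n:\ Z_I>\sqrt\lambda\ \text{ for some admissible } I\subseteq\{1,\dots,n\}\right\}.
$$

The ARL is $\mathbb E(T_m)$ for i.i.d. $N(0,1)$ data. The delay $ADD_m$ is $\mathbb E(T_m)$ for i.i.d. $N(\mu,1)$ data, with $\mu\neq0$ fixed.

## 3 Counting Large Segments

The union bound is wasteful because long segments do not cross the threshold alone. If the segment maximising $Z_I$ has length $k$, trimming a small fraction from either end changes its statistic very little. It is thus accompanied by a number of order $k^2$ of segments that are almost as extreme. This suggests giving a segment of length $k$ the weight $k^{-2}$. A crossing at any scale then carries a definite amount of weight, while all the segments in $\{1,\dots,n\}$ together weigh less than $2n$.

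**Lemma 1.** *Let $x_1,\dots,x_n$ be random variables, not necessarily independent, such that $\mathbb P(Z_J\ge u)\le e^{-u^2/2}$ for all $u\ge0$ and all segments $J\subseteq\{1,\dots,n\}$. Then, for $\lambda\ge2$,*

$$
\mathbb P\left(\max_J Z_J\ge\sqrt\lambda\right)\le 15\,n\,\lambda^4e^{-\lambda/2}.
$$

**Proof:** See Section 5.1.

Each of the three shorter routes in Section 1 needs an auxiliary construction.

- Peeling, which gives bounds of the form (1.1), splits the lengths into geometric blocks. It tunes an exponential martingale to each block, applies Doob's inequality, and sums over blocks and starting points.
- The mixture method needs a prior on the anomalous mean that covers all relevant scales. It also needs a lower bound on the resulting integral and a stopping argument.
- The approximation method has to construct and count a family of segments, and then bound the approximation error.

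The proof of Lemma 1 uses the triangle inequality, $\sum k^{-2}<2$ and Markov's inequality, and treats all lengths at once. Its conclusion has no free parameter and is linear in $n$, so the ARL bound follows by integrating a linear function. The price is the factor $\lambda^4$, which is not optimal and makes the bound unsuitable for calibrating thresholds.

The ideas behind the count have precedents. Dividing the expected number of exceedances by the size of a cluster is the principle of Aldous (1989), and controlling the largest increment by a weighted average of all increments is that of Garsia et al. (1970). Our weights are a discrete form of the measure $dx\,dy/y^2$ in Corollary 3.15 of Kabluchko (2007). Bounding a remainder by the maximum itself is familiar from net arguments for matrix norms (Vershynin, 2018). It is also known that tail bounds on increments can replace independence in maximal inequalities; see Kevei and Mason (2011), the work of Móricz discussed there, and Köhne and Mies (2025). We have not found the argument of Section 5.1 in the literature.

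## 4 Theory

We begin with the main result, Proposition 1 of Fisch et al. (2020), in non-asymptotic form.

**Proposition 1.** *For i.i.d. $N(0,1)$ observations, every $\lambda\ge2$ and all $1\le l\le m\le\infty$,*

$$
\frac{e^{\lambda/2}}{30\lambda^4}\le ARL\le10\sqrt\lambda\,e^{\lambda/2}.
$$

*In particular, $\log(ARL)=\lambda/2+O(\log\lambda)$ uniformly in $m$, and so $\log(ARL)\sim\lambda/2$ as $\lambda\to\infty$.*

**Proof:** See Section 5.2.

The proof also allows penalties that depend on the length. Suppose they are all at least $\lambda$, with equality at some admissible length $k$. Then the lower bound is unchanged and the upper bound is multiplied by $k$. The rate is therefore half of the smallest penalty, provided this is attained at a fixed length. For instance, equation (3.2) of Fisch et al. (2020) uses a different parametrisation, with $\beta_O=2\lambda<\beta_C$, under which the rate reads $\log(ARL)\sim\lambda$.

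The next two results are the delay propositions of Fisch et al. (2020). The first shows that a sufficiently generous limit on the segment length costs almost nothing.

**Proposition 2.** *Fix $\epsilon>0$ and let $c=\frac12\mu^2\left(1-(1+\epsilon)^{-1/2}\right)^2$. If $(1+\epsilon)\lambda/\mu^2<m<\infty$, then*

$$
0\le ADD_m-ADD_\infty\le\frac{m}{e^{cm}-1}.
$$

*Hence $ADD_m=ADD_\infty+o(1)$ as $\lambda\to\infty$.*

**Proof:** See Section 5.3.

A severe limit, by contrast, makes detection as slow as a false alarm on the logarithmic scale.

**Proposition 3.** *If $m=o(\lambda)$, and in particular if $m<\lambda^{1-\epsilon}$ for some $\epsilon>0$, then $\log(ADD_m)\sim\lambda/2$ as $\lambda\to\infty$.*

**Proof:** See Section 5.4.

Finally, Fisch et al. (2020, Section 5.1.2) observed in simulations that multiplying the penalties by $(1+\phi)/(1-\phi)$ restores the run length under AR(1) noise. Lemma 1 yields a counterpart of this observation for the change in mean cost.

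**Proposition 4.** *Let $x_t$ be a stationary Gaussian AR(1) process with mean $0$, variance $1$ and coefficient $\phi\in[0,1)$. Let both penalties equal $\kappa\lambda$, where $\kappa=(1+\phi)/(1-\phi)$. Then $ARL\ge e^{\lambda/2}/(30\lambda^4)$ for all $m$ and all $\lambda\ge2$. If $m\to\infty$ as $\lambda\to\infty$, then $\log(ARL)\sim\lambda/2$.*

**Proof:** See Section 5.5.

## 5 Supplementary Material: Proofs

Let $N$ be standard normal, with density $f$. We use two elementary tail bounds:

$$
\mathbb P(|N|\ge u)\le e^{-u^2/2}\qquad(u\ge0), \tag{5.1}
$$

$$
\mathbb P\left(|a+N|>\sqrt\lambda\right)\ge\frac{e^{-\lambda/2}}{10\sqrt\lambda}\qquad(a\in\mathbb R,\ \lambda\ge2). \tag{5.2}
$$

For (5.1), integrate $f(u+v)\le e^{-u^2/2}f(v)$ over $v\ge0$. For (5.2), take $a\ge0$ by symmetry. The left side is then at least $\mathbb P(N>\sqrt\lambda)\ge\lambda^{-1/2}f(\lambda^{1/2}+\lambda^{-1/2})$, and $\sqrt{2\pi}\,e^{1+1/(2\lambda)}<10$.

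### 5.1 Proof of Lemma 1

Call a segment $J\subseteq\{1,\dots,n\}$ *large* if $Z_J\ge(1-2/\lambda)\sqrt\lambda$, and put

$$
W=\sum_{J\text{ large}}|J|^{-2}.
$$

A given segment is large with probability at most $e^{-(1-2/\lambda)^2\lambda/2}\le e^{2-\lambda/2}$. There are at most $n$ segments of each length, so

$$
\mathbb E(W)\le n\,e^{2-\lambda/2}\sum_{k\ge1}k^{-2}\le15\,n\,e^{-\lambda/2}.
$$

Now suppose that $M=\max_JZ_J$ is at least $\sqrt\lambda$, and let $I$ be a maximising segment, of length $k$. Delete at most $k/\lambda^2$ points from each end of $I$. Since $\lambda\ge2$, a non-empty segment $J$ remains. By the definition of $M$, each deleted piece has sum at most $M\sqrt k/\lambda$ in absolute value. Hence

$$
|S_J|\ge(1-2/\lambda)M\sqrt k\ge(1-2/\lambda)\sqrt{\lambda|J|},
$$

and $J$ is large. This gives $(\lfloor k/\lambda^2\rfloor+1)^2\ge k^2/\lambda^4$ distinct large segments, each contributing at least $k^{-2}$ to $W$. Thus $W\ge\lambda^{-4}$, and Markov's inequality gives

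$$
\mathbb P\left(M\ge\sqrt\lambda\right)\le\lambda^4\,\mathbb E(W)\le15\,n\,\lambda^4e^{-\lambda/2}.\qquad\square
$$

### 5.2 Proof of Proposition 1

Each $Z_J$ is distributed as $|N|$, so Lemma 1 applies by (5.1). With $q=15\lambda^4e^{-\lambda/2}$, it gives $\mathbb P(T_m\le t)\le qt$ for all real $t\ge0$. Therefore

$$
ARL=\int_0^\infty\mathbb P(T_m>t)\,dt\ge\int_0^{1/q}(1-qt)\,dt=\frac{e^{\lambda/2}}{30\lambda^4}.
$$

For the upper bound we use single observations, as Fisch et al. (2020) do. The time $T_m$ is at most the first $t$ with $|x_t|>\sqrt\lambda$. That time is geometric, with mean at most $10\sqrt\lambda\,e^{\lambda/2}$ by (5.2). $\square$

For the length-dependent penalties described in Section 4, an alarm still requires $Z_I>\sqrt\lambda$ for some $I$, so the lower bound stands. For the upper bound, replace single observations by consecutive disjoint blocks of length $k$.

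### 5.3 Proof of Proposition 2

This is a pathwise form of the blocking argument of Fisch et al. (2020). Cut the data into consecutive blocks of length $m$, and let $G$ be the index of the first block $B$ with $Z_B>\sqrt\lambda$. Then $T_\infty\le T_m\le mG$, and $T_m=T_\infty$ whenever $T_\infty\le m$. It follows that

$$
0\le T_m-T_\infty\le m(G-1).
$$

The variable $G$ is geometric. By (5.1) and the inequality $\sqrt\lambda<|\mu|\sqrt{m/(1+\epsilon)}$, its failure probability satisfies

$$
r\le\mathbb P\left(N\le\sqrt\lambda-|\mu|\sqrt m\right)\le e^{-cm}.
$$

Hence $\mathbb E(G-1)=r/(1-r)\le1/(e^{cm}-1)$, which gives the stated bound. This tends to zero because $m>\lambda/\mu^2\to\infty$. $\square$

### 5.4 Proof of Proposition 3

We use the reduction to the null case given by Fisch et al. (2020). Subtracting $\mu$ from every observation changes an admissible $Z_I$ by at most $|\mu|\sqrt m$. For large $\lambda$, an alarm for the data at penalty $\lambda$ therefore implies an alarm for the centred data at penalty

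$$
\tilde\lambda=\left(\sqrt\lambda-|\mu|\sqrt m\right)^2\sim\lambda.
$$

Proposition 1 then gives $ADD_m\ge e^{\tilde\lambda/2}/(30\tilde\lambda^4)$. In the other direction, single observations and (5.2) with $a=\mu$ give $ADD_m\le10\sqrt\lambda\,e^{\lambda/2}$. Taking logarithms proves the claim. $\square$

### 5.5 Proof of Proposition 4

The sum $S_J$ is centred Gaussian with variance $\sum_{s,t\in J}\phi^{|s-t|}\le\kappa|J|$. So Lemma 1 applies to $x_t/\sqrt\kappa$, and the lower bound follows as in Section 5.2.

For the upper bound, fix $k\ge l$ and take $\lambda\ge2$ large enough that $m\ge k$. The innovations have variance $1-\phi^2$. Given the past, the sum of the next $k$ observations is therefore Gaussian with variance

$$
(1-\phi^2)\sum_{j=1}^k\left(\frac{1-\phi^j}{1-\phi}\right)^2=\kappa k\rho_k,\qquad\text{where }\ \rho_k=\frac1k\sum_{j=1}^k(1-\phi^j)^2\in(0,1].
$$

Put $\lambda_k=\lambda/\rho_k$. By (5.2), whatever the past, each successive block of length $k$ crosses the threshold with probability at least $e^{-\lambda_k/2}/(10\sqrt{\lambda_k})$. Hence $ARL\le10k\sqrt{\lambda_k}\,e^{\lambda_k/2}$, and

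$$
\limsup_{\lambda\to\infty}\frac{\log(ARL)}{\lambda}\le\frac1{2\rho_k}.
$$

Since $\rho_k\to1$ as $k\to\infty$, the result follows. $\square$
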